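# A dichotomy for barycenters in hyperbolic graphs and groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which Gromov hyperbolic graphs the barycenter of a probability measure is determined up to a bounded error, however spread out the measure is. For hyperbolic graphs of bounded degree, we show that there are exactly two possibilities. Either barycenters are 1-Lipschitz for the $L^1$-Wasserstein distance up to an additive constant, or the largest diameter of the set of barycenters, among measures with first moment at most $m$, grows like $\sqrt m$. Every hyperbolic group has a finite generating set whose word metric is of the first kind. It has one of the second kind if and only if it is non-elementary.

## 1 Introduction

A *barycenter* of a probability measure $\mu$ on a metric space $(X,d)$ is a point minimizing the mean squared distance to $\mu$. In a complete CAT(0)-space it is unique, and it is a 1-Lipschitz function of $\mu$ for the Wasserstein distance $W_1$ (see [St]). Ohta [Oh] extended both facts, with error terms, to geodesic $\delta$-hyperbolic spaces. For measures spread over a region of diameter $D\ge\delta$, the set $\mathcal B(\mu)$ of barycenters has diameter $O(\sqrt{\delta D})$, and the contraction property holds with an error $O(D^{3/4}\delta^{1/4})$.

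These errors vanish as $\delta\to0$. On a fixed space, however, such as a Cayley graph, they are unbounded, whereas most constructions in hyperbolic geometry are accurate up to a constant. We therefore ask which hyperbolic spaces, and in particular which word metrics, admit a constant $C$ such that

$$d(p,q)\le W_1(\mu,\nu)+C\qquad\text{for all }\mu,\nu,\ \ p\in\mathcal B(\mu),\ q\in\mathcal B(\nu).\tag{1.1}$$

Let $X$ be the vertex set of a hyperbolic graph of bounded degree. Denote by $\omega(m)$ the supremum of $\operatorname{diam}\mathcal B(\mu)$ over all $\mu$ whose first moment about some vertex is at most $m$. Ohta's argument gives $\omega(m)=O(\sqrt m)$. We show that

$$\text{either (1.1) holds,}\qquad\text{or}\qquad\omega(m)\ge c\sqrt m\ \text{ for all }m\ge m_0,$$

where $c>0$ and $m_0$ depend only on $\delta$ and the degree bound (see Theorem 4.3). Thus no intermediate growth occurs, and coarse uniqueness of barycenters already implies the contraction property. Moreover, it is enough to have $\omega(m)<c\sqrt m$ at a single scale $m\ge m_0$.

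For a hyperbolic group $G$, the answer depends on the generating set. Our main result is that *every hyperbolic group has a finite generating set whose word metric satisfies* (1.1). In fact, for $\varepsilon$-approximate barycenters in this metric we obtain

$$d(p,q)\le W_1(\mu,\nu)+6\sqrt\varepsilon+C$$

(see Theorem 5.4). The generating set is a random perturbation of a large ball in a Green metric. It is designed so that geodesics toward all points in a given direction can share their first edge. Conversely, *if $G$ is non-elementary, then every finite generating set can be enlarged to one with $\omega(m)\asymp\sqrt m$* (see Theorem 6.2). For elementary groups this never happens (Proposition 5.5).

Let us mention some related works. Barycenters on graphs and groups were studied by Mosina–Ushakov [MU], who called them mean-sets and proved a strong law of large numbers. For medians, Bénéteau–Chalopin–Chepoi–Vaxès [BCCV] characterized the graphs whose median sets have bounded gaps. Lemma 3.2 below is a weighted, coarse form of the majority rule for medians (see [BB]). A hyperbolic group acts geometrically on an injective space [La] and on a Helly graph [CCGHO], but these are obtained by adding points to the group and do not directly give word metrics. Injective spaces carry $W_1$-contracting barycenter maps (see [De, Na]), which in general do not minimize the mean squared distance. To our knowledge, neither the dichotomy nor the dependence of (1.1) on the generating set has been considered before.

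After the preliminaries in Section 2, we give a criterion for (1.1) in Section 3 and prove the dichotomy in Section 4. The two kinds of generating sets are constructed in Sections 5 and 6.

## 2 Preliminaries

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $B(x,r)$ for a closed ball.

### 2.1 Gromov hyperbolic graphs

All graphs are connected and locally finite. A graph is identified with its vertex set $X$, equipped with the path metric $d$. Put $(x|y)_p:=\frac12\{d(p,x)+d(p,y)-d(x,y)\}$. We say that $X$ is *$\delta$-hyperbolic* if

$$(x|z)_p\ge(x|y)_p\wedge(y|z)_p-\delta\qquad\text{for all }p,x,y,z\in X.\tag{2.1}$$

For graphs we always take $\delta$ to be a positive integer. We refer to [BH] for the standard facts.

**Lemma 2.1** (Coordinates along a geodesic). *Fix $p,y\in X$ and put $u(z):=(y|z)_p$ and $v(z):=(p|y)_z$. Then $u$ is 1-Lipschitz, $d(p,z)=u(z)+v(z)$, and*

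$$d(x,z)\le v(x)+|u(x)-u(z)|+v(z)+2\delta.$$

*If $|u(x)-u(z)|>\delta$, then also $d(x,z)\ge v(x)+|u(x)-u(z)|+v(z)-2\delta$.*

*Proof.* The first two assertions follow from the definitions. Assume $u(x)\ge u(z)$. Then

$$d(x,z)=v(x)+|u(x)-u(z)|+v(z)-2\{(x|z)_p-u(z)\}.$$

By (2.1), we have $(x|z)_p\ge u(z)-\delta$ and $u(z)\ge u(x)\wedge(x|z)_p-\delta$. The latter gives $(x|z)_p\le u(z)+\delta$ when $u(x)>u(z)+\delta$. ∎

### 2.2 Hyperbolic groups

Generating sets are finite and symmetric, and may contain $1$. The word metric of $S$ is denoted by $d_S$. A hyperbolic group is *elementary* if it is finite or virtually cyclic. We use three facts about a non-elementary hyperbolic group $G$.

**(F1)** A rescaled Green metric $\rho$ on $G$ is left-invariant, quasi-isometric to the word metrics, roughly geodesic, and satisfies

$$e^{(\rho(x,y)+\rho(z,w))/2}\le e^{(\rho(x,z)+\rho(y,w))/2}+e^{(\rho(x,w)+\rho(y,z))/2}\tag{2.2}$$

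for all $x,y,z,w\in G$ (Nica–Špakula [NS, Theorem 6.1 and §6]). In particular, $\rho$ is 1-hyperbolic.

We write $\langle x|y\rangle_o$ for the Gromov product of $\rho$, and put $|s|:=\rho(1,s)$ and $\mathsf B_t:=\{s\in G:|s|\le t\}$. The cardinality $\#\mathsf B_t$ grows at most exponentially. Since $\rho$ is roughly geodesic, there is $\kappa\ge1$ such that, for all $x,y$ and $t\in[0,\rho(x,y)]$, some $c\in G$ satisfies

$$\rho(x,c)\le t+\kappa,\qquad\rho(c,y)\le\rho(x,y)-t+\kappa.$$

We call such $c$ a *$t$-point of $(x,y)$*. It satisfies $\rho(x,c)\ge\langle c|y\rangle_x\ge t-\kappa$.

**(F2)** For every generating set $S$ there is $L\ge1$ such that the Gromov product of $d_S$ satisfies $(x|y)_1\le L\langle x|y\rangle_1+L$ for all $x,y$ (see [BS, Proposition 5.5]).

**(F3)** $G$ has a subgroup $H=F\times E$, with $F$ free of rank 3 and $E$ finite, that is quasiconvex and almost malnormal. The last condition means that $H\cap gHg^{-1}$ is finite for every $g\notin H$. Indeed, [DGO, Theorem 6.14] provides a hyperbolically embedded subgroup of this form. Such subgroups are almost malnormal [DGO, Proposition 4.33] and quasiconvex [Si].

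**Lemma 2.2** (Almost additivity). *For all $g,s,h\in G$,*

$$\big|\,|gsh|-|gs|-|sh|+|s|\,\big|\le2e^{|g|+|h|-|s|}.$$

*Proof.* Put $P:=|s|+|gsh|$ and $P':=|gs|+|sh|$. Applying (2.2) to $1,g^{-1},s,sh$ gives $|e^{P/2}-e^{P'/2}|\le e^{(|g|+|h|)/2}$. Since $P\wedge P'\ge2|s|-|g|-|h|$, the mean value theorem completes the proof. ∎

## 3 Barycentric sets

In this section and the next, $X$ is a $\delta$-hyperbolic graph. Let $\mathcal P^1(X)$ be the set of probability measures with finite first moment, and let $W_1(\mu,\nu)$ be the infimum of $\int d(z,w)\,\pi(dz\,dw)$ over all couplings $\pi$ of $\mu$ and $\nu$. Fix $x_0\in X$. Following [Oh], we define

$$F_\mu(x):=\int_X\{d^2(x,z)-d^2(x_0,z)\}\,\mu(dz),\qquad\mathcal B(\mu,\varepsilon):=\{x\in X:F_\mu(x)\le\inf F_\mu+\varepsilon\},$$

and $\mathcal B(\mu):=\mathcal B(\mu,0)$. Denoting the Dirac mass at $o$ by $\delta_o$, we put

$$\omega(m):=\sup\{\operatorname{diam}\mathcal B(\mu):W_1(\delta_o,\mu)\le m\text{ for some }o\in X\}.$$

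If $W_1(\delta_o,\mu)\le m$, then $F_\mu(x)-F_\mu(o)\ge d^2(o,x)-2m\,d(o,x)$. Hence $\mathcal B(\mu)$ is a nonempty subset of $B(o,2m)$.

The estimate of [Oh, Proposition 3.3] takes the form

$$\omega(m)\le\sqrt{108\delta m+18\delta^2}.\tag{3.1}$$

Indeed, let $x,y\in\mathcal B(\mu)$ with $d(x,y)\ge2$, and take a vertex $w$ on a geodesic between them with $t:=d(x,w)/d(x,y)\in[1/3,1/2]$. The proof of [Oh, Lemma 3.2] uses (2.1) only for $x,y,z,w$, and gives

$$d^2(z,w)\le(1-t)d^2(z,x)+td^2(z,y)-(1-t)td^2(x,y)+4\delta\big(d(z,x)\vee d(z,y)\big)+4\delta^2.$$

Integrating in $z$ yields $\frac29d^2(x,y)\le24\delta m+4\delta^2$, which proves (3.1).

To go further, we use a first-order condition. For $p\in X$, define a finite measure by

$$\mu^p(dz):=d(p,z)\,\mu(dz).$$

**Lemma 3.1** (First variation). *If $F_\mu(p)\le F_\mu(x)+\varepsilon$, then*

$$\int_X\{d(x,z)-d(p,z)\}\,\mu^p(dz)\ge-\frac{d^2(p,x)+\varepsilon}2.$$

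*Proof.* Integrate $d^2(x,z)-d^2(p,z)\le2d(p,z)\{d(x,z)-d(p,z)\}+d^2(p,x)$ with respect to $\mu$. ∎

For $r>0$, we call $\Sigma_r(p,y):=\{z\in X:(y|z)_p\ge r\}$ a *shadow*. If it is nonempty, then it contains $y$ and $d(p,y)\ge r$. For $\beta\ge0$, we say that $p$ is *$(r,\beta)$-balanced for $\mu$* if

$$\mu^p\big(\Sigma_r(p,y)\big)-\mu^p\big(X\setminus\Sigma_r(p,y)\big)\le\beta\qquad\text{for all }y\in X.$$

**Lemma 3.2** (Majority rule). *If $p$ is $(r,\beta)$-balanced for $\mu$ and $q$ is $(r',\beta')$-balanced for $\nu$, then*

$$d(p,q)\le W_1(\mu,\nu)+\beta+\beta'+2(r+r'+\delta).$$

*Proof.* We may assume $L:=d(p,q)>r+r'+\delta$. Put $\Sigma:=\Sigma_r(p,q)$ and $\Sigma':=\Sigma_{r'}(q,p)$. Let $f:=d(p,\cdot)$ on $\Sigma$ and $f:=-d(p,\cdot)$ elsewhere. Define $g$ in the same way from $q$ and $\Sigma'$. We claim that

$$L\le f(z)+g(w)+d(z,w)+2(r+r'+\delta)\qquad\text{for all }z,w\in X.\tag{3.2}$$

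If $z\in\Sigma$ and $w\in\Sigma'$, this follows from the triangle inequality. If $z\notin\Sigma$ and $w\in\Sigma'$, it follows from

$$d(q,w)+d(w,z)\ge d(q,z)>L+d(p,z)-2r.$$

The case $z\in\Sigma$, $w\notin\Sigma'$ is symmetric. If $z\notin\Sigma$ and $w\notin\Sigma'$, then $(q|w)_p=L-(p|w)_q>r+\delta$. Since $(q|z)_p<r$, (2.1) forces $(z|w)_p<r+\delta$. Hence

$$d(z,w)>d(p,z)+d(p,w)-2(r+\delta)>d(p,z)+L+d(q,w)-2(r+r'+\delta).$$

This proves (3.2). Now integrate (3.2) against an arbitrary coupling, and use $\int f\,d\mu\le\beta$ and $\int g\,d\nu\le\beta'$. ∎

**Definition 3.3** (Confluent graphs). For $r\ge1$, we call $X$ *$r$-confluent* if, whenever $d(p,y)\ge r$, there is a neighbor $x$ of $p$ with

$$d(x,z)=d(p,z)-1\qquad\text{for all }z\in\Sigma_r(p,y).$$

We call $X$ *confluent* if it is $r$-confluent for some $r$.

Trees are 1-confluent. A $\delta$-hyperbolic Helly graph is $(\delta+1)$-confluent, since $B(p,1)$ and the balls $B(z,d(p,z)-1)$, $z\in\Sigma_{\delta+1}(p,y)$, intersect pairwise.

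**Proposition 3.4** (Contraction in confluent graphs). *Let $X$ be $r$-confluent. For any $\mu,\nu\in\mathcal P^1(X)$, $p\in\mathcal B(\mu,\varepsilon_1)$ and $q\in\mathcal B(\nu,\varepsilon_2)$, we have*

$$d(p,q)\le W_1(\mu,\nu)+3(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})+4r+2\delta+1.$$

*Proof.* Put $s:=\lfloor\sqrt{\varepsilon_1}\rfloor+1$ and let $\Sigma:=\Sigma_{r+s-1}(p,y)$ be nonempty. Moving $p$ to the neighbor given by confluence decreases $(y|z)_p$ by exactly 1 for every $z\in\Sigma$. We can therefore take $s$ such steps. This gives $x$ with $d(p,x)=s$ and $d(x,z)=d(p,z)-s$ on $\Sigma$. By Lemma 3.1,

$$\mu^p(\Sigma)-\mu^p(X\setminus\Sigma)\le\frac{s^2+\varepsilon_1}{2s}\le\sqrt{\varepsilon_1}+\frac12.$$

Thus $p$ is $(r+\lfloor\sqrt{\varepsilon_1}\rfloor,\sqrt{\varepsilon_1}+\frac12)$-balanced. The same argument applies to $q$, and Lemma 3.2 completes the proof. ∎

**Remark 3.5.** Let $X$ be $r$-confluent.

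(a) For $s=1$, the proof compares $F_\mu(p)$ only with the values at the neighbors of $p$. Hence every local minimizer of $F_\mu$ lies within $4r+2\delta+1$ of every barycenter. In other words, descent along single edges finds the barycenter up to an error independent of $\mu$.

(b) Inequality (1.1) also holds on the geodesic space obtained by filling in the edges. Indeed, this space is hyperbolic, and Lemmas 3.1 and 3.2 do not use discreteness. Let $p$ be a barycenter lying on an edge $e$, and let $\Phi(x)$ be the integral in Lemma 3.1. For $z\notin e$ the function $d(\cdot,z)$ is concave along $e$, while $\mu^p(e)\le1$. Hence some endpoint $p'$ of $e$ has $\Phi(p')\le1$. Let $\Sigma:=\Sigma_{r+3}(p,y)$ be nonempty and let $y'$ be a vertex nearest to $y$. All edges meeting $\Sigma$ have their endpoints in $\Sigma_r(p',y')$. The neighbor $x$ of $p'$ given by confluence then satisfies $-2\le\Phi(x)\le1-\mu^p(\Sigma)+\mu^p(\Sigma^c)$. Thus $p$ is $(r+3,3)$-balanced.

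## 4 A dichotomy

We show that one badly unbalanced barycenter produces another measure with two distant barycenters. The first lemma describes the configuration that we shall look for.

**Lemma 4.1** (Jumps of barycenters). *Let $k,n,J$ be positive integers, $o,p,z_1,\dots,z_n\in X$, and $\Phi:=\sum_{i=1}^nd(\cdot,z_i)$. Assume that*

$$d(o,p)\le8k,\qquad\Phi>\Phi(p)\ \text{on }B(o,k),\qquad\Phi(o)\le\Phi(p)+J,\qquad\min_id(o,z_i)\ge66nk^2.$$

*Then there is a probability measure $\mu$ on $\{o,z_1,\dots,z_n\}$ with $W_1(\delta_o,\mu)\le33nk^2$ and $\operatorname{diam}\mathcal B(\mu)\ge2^{-J}k$.*

*Proof.* Put $D_i:=d(o,z_i)$ and $\sigma:=\sum_iD_i^{-1}$. For $0\le t\le t_1:=33k^2$ we have $t\sigma\le1/2$, and we define

$$\mu_t:=(1-t\sigma)\delta_o+\sum_{i=1}^n\frac t{D_i}\delta_{z_i}.$$

Then $W_1(\delta_o,\mu_t)=nt$ and

$$F_{\mu_t}(x)-F_{\mu_t}(o)=Q_t(x)+2t\{\Phi(x)-\Phi(o)\},$$

where

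$$Q_t(x):=(1-t\sigma)d^2(o,x)+\sum_i\frac t{D_i}\{d(x,z_i)-D_i\}^2\in\Big[\frac{d^2(o,x)}2,\,d^2(o,x)\Big].$$

For a value $j$ of $\Phi$, put $r_j:=\min\{d(o,x):\Phi(x)=j\}$. If $x\in\mathcal B(\mu_t)$ and $\Phi(x)=j$, then the following hold.

- We have $j\le\Phi(o)$, by comparison with $o$.
- We have $d(o,x)\le2r_j$, by comparison with a point attaining $r_j$.
- If $t=t_1$, then $j\le\Phi(p)$, since $\Phi$ is integer-valued and $2t_1>64k^2\ge Q_t(p)$.

All these barycenters lie in the finite set $B(o,2nt_1)$. Hence the nonempty sets among

$$I_j:=\{t\in[0,t_1]:\mathcal B(\mu_t)\cap\Phi^{-1}(j)\ne\emptyset\}$$

form a finite closed cover of $[0,t_1]$. Note that $0\in I_{\Phi(o)}$. By connectedness, there are distinct integers $j_0=\Phi(o),j_1,\dots,j_l$ with $I_{j_{i-1}}\cap I_{j_i}\ne\emptyset$, of which the last one, and no other, is at most $\Phi(p)$. Then $l\le J$, $r_{j_0}=0$ and $r_{j_l}>k$. Putting $w:=\max_t\operatorname{diam}\mathcal B(\mu_t)$, we have $r_{j_i}\le2r_{j_{i-1}}+w$. Therefore $k<2^Jw$. ∎

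The next step is to find such a configuration with $n$ and $J$ independent of $k$. This is where the degree bound enters.

**Lemma 4.2** (Key lemma). *Suppose that $X$ has degree at most $\Delta$. There is a positive integer $n_0=n_0(\delta,\Delta)$ with the following property. Let $k\ge6\delta$ be an integer and $R:=140n_0k^2$. If some barycenter of some $\mu\in\mathcal P^1(X)$ is not $(R,3R)$-balanced for $\mu$, then*

$$\omega(66n_0k^2)\ge2^{-4\delta n_0}k.$$

*Proof.* The number $n_0$ is specified in Step 2. Until then we use only $R\ge11k$.

Let $p\in\mathcal B(\mu)$, $\lambda:=\mu^p$ and $\Sigma:=\Sigma_R(p,y)$ satisfy $\lambda(\Sigma)-\lambda(X\setminus\Sigma)>3R$. Let $\gamma$ be a unit speed geodesic from $p$ to $y$, and let $u,v$ be as in Lemma 2.1. Put

$$o:=\gamma(8k),\qquad T:=\{x\in B(o,k):v(x)\le4\delta\},\qquad A:=\{z:u(z)<5k,\ d(p,z)\ge R\},$$

and $\phi_z(x):=d(x,z)-d(p,z)$. On $B(o,k)$ we have $7k\le u\le9k$ and $d(p,\cdot)\le9k$.

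*Step 1: equalizing the masses.* For $x\in T$, Lemma 2.1 gives

$$\phi_z(x)\le\big\{(-u(x))\vee(u(x)-2u(z))\big\}+6\delta.$$

Thus $\phi_z(x)\le0$ if $u(z)\ge5k$, and $\phi_z(x)\le-6k$ if $z\in\Sigma$. The set $\{d(p,\cdot)<R\}$ has $\lambda$-measure at most $R$, and $\phi_z(x)\le9k$ for all $z$. Lemma 3.1 therefore yields

$$\int_{A\cup\Sigma}\phi_z(x)\,\lambda(dz)\ge-41k^2-9kR.$$

Since $\lambda(\Sigma)-\lambda(A)>3R$, we deduce that

$$\int_A\phi_z(x)\,\lambda(dz)+\frac{\lambda(A)}{\lambda(\Sigma)}\int_\Sigma\phi_z(x)\,\lambda(dz)\ge-41k^2-9kR+18kR>0.$$

Writing $\psi_{a,b}:=\phi_a+\phi_b$ and multiplying by $\lambda(\Sigma)$, we obtain

$$\int_{A\times\Sigma}\psi_{a,b}(x)\,\lambda(da)\lambda(db)>0\qquad\text{for all }x\in T.\tag{4.1}$$

Moreover, Lemma 2.1 shows that

$$|\psi_{a,b}(x)-2v(x)+2u(a)|\le4\delta\qquad\text{for }x\in B(o,k),\ a\in A,\ b\in\Sigma.\tag{4.2}$$

If $u(a)>6\delta$, then $\psi_{a,b}<0$ on $T$. Hence (4.1) remains true with $A$ replaced by $A':=\{a\in A:u(a)\le6\delta\}$. For $a\in A'$ we have $|\psi_{a,b}|\le16\delta$ on $T$.

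*Step 2: passing to bounded integer weights.* Let $a\in A$ and $x\in B(o,k)$. A geodesic from $a$ to $x$ contains a vertex $w$ with $6k\le u(w)<6k+1$. Applying Lemma 2.1 to the three terms of $d(a,w)+d(w,x)=d(a,x)$ gives $v(w)\le3\delta$. Thus $w\in Q:=B(\gamma(6k),6\delta)$, and

$$d(x,a)=\min_{w\in Q}\{d(x,w)+d(w,a)\}.$$

Up to additive constants, the number of integer-valued 1-Lipschitz functions on $Q$ is bounded in terms of $\delta$ and $\Delta$. Hence so is the number of restrictions of the functions $d(\cdot,a)$ to $B(o,k)$, again up to additive constants. The same argument applies to $b\in\Sigma$, with $\gamma(10k)$ in place of $\gamma(6k)$. Together with $|\psi_{a,b}|\le16\delta$, this shows that the pairs in $A'\times\Sigma$ give at most $N=N(\delta,\Delta)$ distinct functions $\psi_1,\dots,\psi_{N'}$ on $T$.

By (4.1), the system

$$\sum_{j=1}^{N'}t_j\psi_j(x)>0\qquad(x\in T)$$

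has a nonnegative real solution. The inequalities are strict, so it also has a nonnegative integer solution. Its set of rows is a subset of $\{-16\delta,\dots,16\delta\}^{N'}$ with $N'\le N$, and there are only finitely many such systems. Choose a nonnegative integer solution for each solvable one, and let $n_0$ bound the sums of their entries. This number depends only on $\delta$ and $\Delta$.

We thus find at most $n_0$ pairs $(a_i,b_i)\in A'\times\Sigma$, with repetitions allowed, such that $\Psi:=\sum_i\psi_{a_i,b_i}$ is positive on $T$.

*Step 3: conclusion.* By (4.2), we have $\Psi>\Psi(o)>0$ on $B(o,k)\setminus T$, and $\Psi(o)\le4\delta n_0$. The function $\Phi:=\sum_i\{d(\cdot,a_i)+d(\cdot,b_i)\}$ satisfies $\Phi-\Phi(p)=\Psi$. All the points $a_i,b_i$ are at distance at least $R-8k\ge132n_0k^2$ from $o$. Hence Lemma 4.1 applies with $n\le2n_0$ and $J=4\delta n_0$. ∎

**Theorem 4.3** (Dichotomy). *For any $\delta$ and $\Delta$ there are $c,m_0>0$ such that the following holds for every $\delta$-hyperbolic graph $X$ of degree at most $\Delta$. If $\omega(m)<c\sqrt m$ for some $m\ge m_0$, then*

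$$d(p,q)\le W_1(\mu,\nu)+32m$$

*for all $\mu,\nu\in\mathcal P^1(X)$, $p\in\mathcal B(\mu)$ and $q\in\mathcal B(\nu)$. In particular, exactly one of the following holds:*

(I) *$X$ satisfies (1.1) for some $C$, and hence $\omega$ is bounded;*

(II) *$c\sqrt m\le\omega(m)\le\sqrt{108\delta m+18\delta^2}$ for all $m\ge m_0$.*

*Proof.* Put $m_0:=66n_0(6\delta)^2$ and $c:=2^{-4\delta n_0-1}(66n_0)^{-1/2}$. Given $m$ as in the statement, the integer $k:=\lfloor\sqrt{m/(66n_0)}\rfloor$ satisfies $k\ge6\delta$ and

$$\omega(66n_0k^2)\le\omega(m)<c\sqrt m\le2^{-4\delta n_0}k.$$

By Lemma 4.2, every barycenter is $(R,3R)$-balanced, where $R=140n_0k^2\le3m$. Lemma 3.2 gives (1.1) with $C=10R+2\delta\le32m$. The dichotomy follows from this and (3.1). ∎

## 5 Generating sets with the contraction property

We now construct a confluent Cayley graph for every hyperbolic group. Until Theorem 5.4, let $G$ be non-elementary, with $\rho$ and $\kappa$ as in (F1).

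We look for a generating set $S$ such that nearby translates $xS$ and $x'S$ are locally nested. Balls would have this property if the error in Lemma 2.2 were zero. To absorb the error, we perturb the length function so that few nearby elements are almost tied at the threshold. The dimension count below is in the spirit of the general position argument of Sauer–Yorke–Casdagli [SYC].

**Lemma 5.1** (Breaking ties). *For any $K\ge1$ there are $n\in\mathbb N$ and $C_0>0$ with the following property. For every sufficiently large $R$, putting $\eta:=C_0e^{-R}$, there is a function $\ell:G\to\mathbb R$ such that:*

(a) *$\ell(s^{-1})=\ell(s)$ and $|s|\le\ell(s)\le|s|+1$ for all $s\in G$;*

(b) *$|\ell(gsh)-\ell(gs)-\ell(sh)+\ell(s)|\le\eta$ whenever $g,h\in\mathsf B_{nK}$ and $|s|\ge R-K-1$;*

(c) *for each $s\in G$, fewer than $\sqrt n$ elements $g\in\mathsf B_{nK}$ satisfy $|\ell(gs)-R|\le2n^2\eta$.*

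*Proof.* Choose $q\in\mathbb N$ with $\#\mathsf B_t=o(e^{qt})$ as $t\to\infty$, and put

$$M:=\#\mathsf B_{4\kappa+12},\qquad n:=(2qM^2)^2,\qquad\Lambda:=nK,\qquad V:=\mathsf B_{\Lambda+\kappa}.$$

None of these depends on $R$. For $v\in V$, define

$$\varphi_v(s):=1\wedge\big\{0\vee\big(\langle v|s\rangle_1-\Lambda+\kappa+1\big)\big\},\qquad\chi_v(s):=\varphi_v(s)+\varphi_v(s^{-1}).$$

Let $(\theta_v)_{v\in V}$ be independent random variables, uniformly distributed on $[0,1/(2\#V)]$, and set

$$\ell(s):=|s|+\sum_{v\in V}\theta_v\chi_v(s).$$

Then (a) always holds. Lemma 2.2 with $g=v^{-1}$ gives

$$|\varphi_v(xh)-\varphi_v(x)|\le e^{|v|+|h|-|x|}\qquad\text{for all }x,h\in G.$$

Apply this to the pairs $(s,sh)$, $(gs,gsh)$, $(s^{-1},(gs)^{-1})$ and $((sh)^{-1},(gsh)^{-1})$, and apply Lemma 2.2 to $|\cdot|$ itself. This gives (b), with $C_0$ independent of $R$ and of $(\theta_v)$. It remains to show that (c) holds with positive probability. We assume $R\ge\Lambda+2$ and $2n^2\eta\le1$.

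If $\varphi_v(x)$ and $\varphi_{v'}(x)$ are both positive, then $\langle v|v'\rangle_1\ge\Lambda-\kappa-2$, and hence $\rho(v,v')\le4\kappa+4$. Therefore

$$\#\{v\in V:\chi_v(x)\ne0\}\le2M\qquad\text{for every }x\in G.\tag{5.1}$$

Fix $s\in G$ and put $\Gamma_s:=\{g\in\mathsf B_\Lambda:R-2\le|gs|\le R+2\}$. Every element counted in (c) belongs to $\Gamma_s$. For $g\in\Gamma_s$, choose a $\Lambda$-point $v_g$ of $(1,gs)$. Then $v_g\in V$ and $\chi_{v_g}(gs)\ge1$.

We claim that $g\mapsto v_g$ is at most $M$-to-one. The point $c_g:=g^{-1}v_g$ is a $(|gs|-\Lambda)$-point of $(s,g^{-1})$, so that

$$\rho(s,c_g)\le R-\Lambda+\kappa+2,\qquad\langle c_g|g^{-1}\rangle_s\ge R-\Lambda-\kappa-2.$$

For $g,g'\in\Gamma_s$ we also have $\langle g^{-1}|g'^{-1}\rangle_s\ge R-\Lambda-2$. Using hyperbolicity twice, we find $\langle c_g|c_{g'}\rangle_s\ge R-\Lambda-\kappa-4$, and hence $\rho(c_g,c_{g'})\le4\kappa+12$. Thus $c_g$ takes at most $M$ values. Since $g=v_gc_g^{-1}$, the claim follows.

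Now let $\Gamma\subset\Gamma_s$ have $\sqrt n=2qM^2$ elements. We choose $g_1,\dots,g_q\in\Gamma$ successively so that $v_j:=v_{g_j}$ satisfies

$$\chi_{v_j}(g_is)=0\qquad\text{for all }i<j.$$

This is possible because, by (5.1) and the claim, at most $2M^2(j-1)$ elements are excluded at step $j$. The $v_j$ are distinct, since $\chi_{v_i}(g_is)\ge1$.

Condition on all $\theta_v$ with $v\notin\{v_1,\dots,v_q\}$. Then $\ell(g_js)$ is an affine function of $\theta_{v_1},\dots,\theta_{v_j}$ alone, in which the coefficient of $\theta_{v_j}$ is at least 1. Hence

$$\mathbb P\big[\,|\ell(gs)-R|\le2n^2\eta\ \text{ for all }g\in\Gamma\,\big]\le(8n^2\eta\,\#V)^q=O(e^{-qR}).$$

There are at most $2^{\#\mathsf B_\Lambda}$ choices of $\Gamma$, and $\Gamma_s$ is empty unless $s\in\mathsf B_{R+\Lambda+2}$. By the choice of $q$, the probability that (c) fails tends to 0 as $R\to\infty$. ∎

Condition (5.2) below is a local version of the property defining Ferrers relations.

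**Lemma 5.2** (Locally nested generating sets). *For any $K\ge1$ and every sufficiently large $R$, there is a symmetric set $S$ with $\mathsf B_{R-1}\subset S\subset\mathsf B_{R+1}$ such that, for all $g,h\in\mathsf B_K$,*

$$s\in S\ \text{ and }\ gsh\in S\quad\Longrightarrow\quad gs\in S\ \text{ or }\ sh\in S.\tag{5.2}$$

*Proof.* Take $n,\eta,\ell$ from Lemma 5.1, with $n\eta\le1$. Call a sequence $s_0,\dots,s_m$ *admissible* if $\ell(s_0)\le R$ and

$$s_{i+1}\in\mathsf B_Ks_i\cup s_i\mathsf B_K,\qquad\ell(s_{i+1})\le\ell(s_i)+\eta\qquad\text{for }0\le i<m.$$

Let $S$ be the set of last terms of admissible sequences. It is symmetric and contains $\{\ell\le R\}\supset\mathsf B_{R-1}$.

Consider a shortest admissible sequence ending at a given element. Its terms are distinct, and $R<\ell(s_i)\le R+i\eta$ for $i\ge1$. Suppose that $m\ge n$. For $1\le i\le n$, write $s_i=g_is_1h_i$ with $g_i,h_i\in\mathsf B_{nK}$, where $g_1=h_1=1$ and each step changes only one of the two factors. At a step that changes $g_i$, two applications of (b) give

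$$|\ell(g_{i+1}s_1)-\ell(g_is_1)|\le|\ell(s_{i+1})-\ell(s_i)|+2\eta\le(n+2)\eta.$$

Hence $|\ell(g_is_1)-R|\le2n^2\eta$ for all $i\le n$. By (c), the $g_i$ take fewer than $\sqrt n$ values. Since $\ell(s_1h_i)=\ell(h_i^{-1}s_1^{-1})$, the same is true of the $h_i$. This is impossible, because $s_1,\dots,s_n$ are distinct. Thus $m<n$, and $S\subset\mathsf B_{R+1}$.

Suppose that (5.2) fails. Then $\ell(sh)>R$, so that $|s|\ge R-K-1$. By the definition of $S$, we have $\ell(sh)>\ell(s)+\eta$. Since $gs=(gsh)h^{-1}$, we also have $\ell(gs)>\ell(gsh)+\eta$. The sum of these two inequalities contradicts (b). ∎

To apply (5.2), we need $d_S$-geodesics whose first vertices lie in prescribed $\rho$-balls of radius independent of $R$. The next lemma allows us to straighten a geodesic in this way.

**Lemma 5.3** (Radial retraction). *Let $R\ge23\kappa$ and let $S$ be a generating set with $\mathsf B_{R-1}\subset S\subset\mathsf B_{R+1}$. If $\langle x|z\rangle_c\le4\kappa$ and $\rho(x,c)\ge16\kappa$, then $d_S(c,z)\le d_S(x,z)$.*

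*Proof.* Put $A:=4\kappa$ and $t:=\rho(z,c)$, and call $w\in G$ *far* if $\rho(z,w)\ge t+A+4$. The point $x$ is far, since $\rho(z,x)\ge t+16\kappa-2A$. Set $\bar x:=c$. For any other far point $w$, let $\bar w$ be a $t$-point of $(z,w)$. Then every far point satisfies

$$\rho(z,\bar w)\le t+A,\qquad\langle\bar w|w\rangle_z\ge t-A.$$

Set $\bar w:=w$ if $w$ is not far. Since $\bar z=z$, it suffices to show that $\rho(w,w')\le R+1$ implies $\rho(\bar w,\bar w')\le R-1$ whenever $w$ is far.

Put $P:=(t-A)\wedge\langle w|w'\rangle_z$. If $w'$ is not far, then $\langle\bar w|w'\rangle_z\ge P-1$, and

$$\rho(\bar w,w')\le t+A+\rho(z,w')-2P+2\le(4A+6)\vee\big(\rho(w,w')-2\big).$$

If $w'$ is far, then $\langle\bar w|\bar w'\rangle_z\ge P-2$, and

$$\rho(\bar w,\bar w')\le2(t+A)-2P+4\le(4A+4)\vee\big(\rho(w,w')-4\big).$$

Both bounds are at most $R-1$. ∎

**Theorem 5.4** (Wasserstein contraction in hyperbolic groups). *Let $G$ be a hyperbolic group. Every finite subset of $G$ is contained in a finite generating set $S$ whose Cayley graph is confluent. In particular, there is a constant $C=C(G,S)$ such that, in $(G,d_S)$,*

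$$d_S(p,q)\le W_1(\mu,\nu)+3(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})+C$$

*for all $\mu,\nu\in\mathcal P^1(G)$, $\varepsilon_1,\varepsilon_2\ge0$, $p\in\mathcal B(\mu,\varepsilon_1)$ and $q\in\mathcal B(\nu,\varepsilon_2)$.*

*Proof.* Elementary groups are treated in Proposition 5.5, so let $G$ be non-elementary. Apply Lemma 5.2 with $K:=48\kappa$. Take $R\ge23\kappa$ so large that $\mathsf B_{R-1}$ generates $G$ and contains the given finite set.

Fix $y$ with $|y|\ge3R$ and put $Z:=\{z:\langle y|z\rangle_1\ge3R\}$. By (F2) and left-invariance, confluence follows once we find $x_*\in S$ with

$$d_S(x_*,z)\le d_S(1,z)-1\qquad\text{for all }z\in Z.\tag{5.3}$$

Let $c_2$ be a $(2R-5\kappa)$-point of $(1,y)$, and let $c_1$ be a $(|c_2|/2)$-point of $(1,c_2)$. Then

$$2R-6\kappa\le|c_2|\le2R-4\kappa,\qquad|c_1|\vee\rho(c_1,c_2)\le R-1.$$

We claim that, for each $z\in Z$, there are $x_1\in S$ and $x_2\in x_1S$ with

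$$d_S(x_2,z)\le d_S(1,z)-2,\qquad\rho(c_2,x_2)\le16\kappa,\qquad\rho(c_1,x_1)\le24\kappa.\tag{5.4}$$

Since $|z|\ge3R>2(R+1)$, we can start from a $d_S$-geodesic $1,x_1,x_2,\dots,z$. Hyperbolicity gives $\langle c_2|z\rangle_1\ge2R-7\kappa$. Hence $\langle1|z\rangle_{c_2}\le3\kappa$, and

$$\langle1|x_2\rangle_{c_2}\wedge\langle x_2|z\rangle_{c_2}\le4\kappa.$$

Suppose that $\rho(c_2,x_2)>16\kappa$. Then $|x_2|\le2R+2$ implies $\langle1|x_2\rangle_{c_2}>4\kappa$, so that $\langle x_2|z\rangle_{c_2}\le4\kappa$. By Lemma 5.3, we may replace $(x_1,x_2)$ with $(c_1,c_2)$. This secures the first two conditions in (5.4). The third follows from the four-point form of 1-hyperbolicity:

$$\rho(c_1,x_1)+|c_2|\le\big\{\big(|x_1|+\rho(c_1,c_2)\big)\vee\big(|c_1|+\rho(x_1,c_2)\big)\big\}+2\le2R+18\kappa.$$

Now put

$$U:=\{x\in S:\rho(c_1,x)\le24\kappa\},\qquad N(x):=\{w\in xS:\rho(c_2,w)\le16\kappa\}.$$

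The sets $N(x)$, $x\in U$, are totally ordered by inclusion. Indeed, if $w\in N(x)\setminus N(x')$ and $w'\in N(x')\setminus N(x)$, then $s=x^{-1}w$, $g=x'^{-1}x$ and $h=w^{-1}w'$ violate (5.2).

Choose $x_*\in U$ for which $N(x_*)$ is largest. For each $z\in Z$, the pair in (5.4) satisfies $x_2\in N(x_1)\subset N(x_*)$. This proves (5.3). The last assertion follows from Proposition 3.4. ∎

**Proposition 5.5** (Elementary groups). *The Cayley graph of an elementary hyperbolic group with respect to any finite generating set is confluent.*

*Proof.* For a finite group, take $r$ larger than the diameter. Otherwise, let $\langle t\rangle$ be an infinite cyclic normal subgroup of finite index, and write $\|g\|:=d_S(1,g)$.

Each closed path in the finite quotient graph $\langle t\rangle\backslash G$ has an integer displacement in this cyclic cover. Choose a simple closed path maximizing the ratio of displacement to length. It maximizes this ratio among all closed paths, because they decompose into simple ones. Its label represents a nontrivial element of $\langle t\rangle$, and all powers of this label are geodesic words. Replacing $t$ with this element, we have $\|t^j\|=|j|L$ for all $j$, where $L:=\|t\|$.

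For each $g$, the integer sequences $\|t^{\pm j}g\|-jL$ are nonincreasing in $j\ge0$ and bounded below. Hence they are eventually constant. Let $g$ range over a finite set of coset representatives. We find $j_0$ such that $t^{\pm1}$ lies on a geodesic from $1$ to each point of $Z_\pm:=\{t^{\pm j}g:j\ge j_0\}$.

The complement of $Z_+\cup Z_-$ is finite, and $(z_+|z_-)_1$ is bounded for $z_\pm\in Z_\pm$. For large $r$, every shadow $\Sigma_r(1,y)$ therefore lies in $Z_+$ or in $Z_-$. The first edge of a geodesic from $1$ to $t$ or to $t^{-1}$, respectively, has the required property. ∎

## 6 Generating sets with large barycentric sets

The simplest obstruction to confluence is a ladder with subdivided rungs: geodesics from the middle of a rung to the two sides must start along different edges. Touikan [To] realized this ladder in a Cayley graph of a free group, using a generator of the form $b^{-2}ab^2$, in his study of geodesic ray bundles. We shall place it convexly in a Cayley graph of any non-elementary hyperbolic group. The maps $\pi_j$ below are defined syllable by syllable, like Rolli's quasimorphisms [Ro].

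**Lemma 6.1** (A convex free subgroup). *Let $G$ be a non-elementary hyperbolic group with a generating set $T$. There are $a,b,c\in G$, freely generating a subgroup $F'$, with the following property. Put*

$$S_0:=\{a,\,b,\,c,\,b^{-2}ab^2\}^{\pm1},\qquad S:=T\cup S_0.$$

*Then every $d_S$-geodesic between points of $F'$ uses only generators in $S_0$.*

*Proof.* Take $H=F\times E$ as in (F3), and let $P:G\to H$ be a nearest point projection for $d_T$. By quasiconvexity, $P$ is coarsely Lipschitz.

The images $P(gH)$ of the cosets $gH\ne H$ have uniformly bounded diameter; we recall the standard argument. If two points of $gH$ have distant projections, then a geodesic between them has a long subsegment within a uniform distance $\sigma$ of both $H$ and $gH$. This gives many $h\in H$ such that $hf\in gH$ for some $f\notin H$ with $d_T(1,f)\le2\sigma$. For fixed $f$, all such $h$ lie in one coset of the finite group $H\cap fHf^{-1}$. Their number is therefore bounded, and so is the length of the subsegment.

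Let $\Pi:G\to F$ be $P$ followed by the projection $H\to F$. Let $d_F$ be the word metric of a basis $\alpha_1,\alpha_2,\alpha_3$ of $F$. By the above, there is $A$ such that

$$d_F(\Pi x,\Pi x')\le A\tag{6.1}$$

whenever $x^{-1}x'\in T$, or $x$ and $x'$ lie in the same coset $gH\ne H$. Fix an integer $N>A$ and put $(a,b,c):=(\alpha_1^N,\alpha_2^N,\alpha_3^N)$.

For $0\le j<N$, define $\pi_j:F\to F'$ by replacing each maximal power $\alpha_i^m$ in a reduced word with $\alpha_i^{N\lfloor(m+j)/N\rfloor}$. Write $f\in F$ as $f_0\alpha_i^m$, where $f_0$ does not end in $\alpha_i^{\pm1}$ and $m$ may be zero. Then we see that:

- $\pi_j(f\alpha_i^{\pm N})=\pi_j(f)\alpha_i^{\pm N}$, and hence $\pi_j(ff')=\pi_j(f)f'$ for all $f'\in F'$;
- $\pi_j(f\alpha_i)=\pi_j(f)$ for all $j$ but one, for which $\pi_j(f\alpha_i)=\pi_j(f)\alpha_i^N$.

Consider the pseudometric

$$\bar d(x,x'):=\frac1N\sum_{j=0}^{N-1}d_{S_0}(\pi_j\Pi x,\pi_j\Pi x')$$

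on $G$. By the first property, it equals $d_{S_0}$ on $F'$, and $\bar d(x,xs)=1$ for $x\in H$ and $s\in S_0$. By the second property and (6.1), every other edge of the Cayley graph of $S$ has $\bar d$-length at most $A/N<1$. Hence a path between $f,f'\in F'$ that uses any other edge is strictly longer than $d_{S_0}(f,f')$, and is not a geodesic. ∎

**Theorem 6.2** (Large barycentric sets). *Let $G$ be a non-elementary hyperbolic group. Every finite generating set of $G$ is contained in a finite generating set $S$ with the following property. For each $k\in\mathbb N$, there is a probability measure $\mu$ on $(G,d_S)$, supported on at most four points, such that*

$$\operatorname{diam}(\operatorname{supp}\mu)\le531k^2,\qquad\operatorname{diam}\mathcal B(\mu)\ge\frac k4.$$

*In particular, $(G,d_S)$ satisfies (II) of Theorem 4.3.*

*Proof.* Take $S$ from Lemma 6.1. Put $a':=b^{-2}ab^2$, $L:=265k^2$, and

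$$z_1:=b^{-1}a^L,\qquad z_2:=b\,a'^L,\qquad z_3=z_4:=c^{-L}.$$

We claim that the words $c^Lb^{-1}a^L$ and $c^Lb\,a'^L$ label the unique geodesics from $z_3$ to $z_1$ and to $z_2$. By Lemma 6.1, it is enough to consider words in $S_0$. Abelianizing $F'$ shows that both distances equal $2L+1$. It also shows that every geodesic word has the form $w_1b^{\mp1}w_2$, where $w_1,w_2$ are positive words in $a,a',c$.

The elements $b^jab^{-j}$ and $b^jcb^{-j}$, $j\in\mathbb Z$, form a free basis of the subgroup they generate. In this basis, $w_1\cdot(b^{\mp1}w_2b^{\pm1})$ is a positive word. Its first factor uses only even $j$, and its second factor only odd $j$. Thus the group element determines $w_1$ and $w_2$, which proves the claim.

It follows that $\Phi:=\sum_{i=1}^4d_S(\cdot,z_i)$ attains its minimum $4L+2$ exactly on the common part $\{c^{-j}:0\le j\le L\}$ of the two geodesics. Put $p:=1$ and $o:=b^{-1}a^k$. The point $o$ lies on the first geodesic, at distance $k+1$ both from $p$ and from the common part. Hence $\Phi>\Phi(p)$ on $B(o,k)$. Since $ob^2=b\,a'^k$, we have $d_S(o,z_2)\le L-k+2$, and so $\Phi(o)\le\Phi(p)+2$. Finally, $d_S(o,z_i)\ge L-k\ge264k^2$ for all $i$.

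Lemma 4.1 with $n=4$ and $J=2$ now gives a measure on $\{o,z_1,z_2,z_3\}$ with $\operatorname{diam}\mathcal B(\mu)\ge k/4$. This set has diameter $2L+1\le531k^2$. ∎

By Theorems 5.4 and 6.2, every non-elementary hyperbolic group has an increasing sequence of finite generating sets along which (I) and (II) alternate.

**Remark 6.3** (Further problems).

(a) Is there an algorithm that decides between (I) and (II) from a finite presentation of a hyperbolic group? We also do not know whether (I) implies confluence for Cayley graphs.

(b) The lower bound in Theorem 4.3 is stated in terms of the first moment, and the measures produced in its proof may have very light atoms far away. For the graphs of Theorem 6.2, the diameter of the support can be used instead. Is this so for all Cayley graphs satisfying (II)?

(c) The proof of Theorem 4.3 uses both the degree bound and the integrality of distances. It would be interesting to determine the possible growth rates of $\omega$ for other hyperbolic spaces, such as hyperbolic Hilbert geometries.
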